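# A sharp threshold for the modified PRP conjugate gradient algorithm under a non-descent line search with rounded function values

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified Polak–Ribière–Polyak (PRP) method of Yuan, Lu and Wang adds a function-value correction to the gradient difference and uses a non-descent line search with summable tolerances $\eta_k$. With exact data it is globally convergent. We study it when function values are rounded to multiples of $u>0$ and all other computations are exact. The correction is given a weight $\gamma\ge0$, so that $\gamma=0$ is the classical method and $\gamma=1$ is the modified one. For objectives that are bounded below and have a Lipschitz gradient, and for runs that do not terminate, we prove the following. (i) If $\gamma<1/2$, then at any precision the gradients tend to zero if and only if $\sum\sqrt{\eta_k}=\infty$. For nonincreasing tolerances, this condition is also sufficient at $\gamma=1/2$. (ii) If $\gamma>1/2$ and $u$ is small, no accumulation point is a local minimizer, unless the gradient falls to order $\sqrt u$ within a fixed number of initial iterations. For small tolerances, this holds for every $u$ without exception. (iii) For $\gamma>1/2$, nonincreasing tolerances, a large enough Lipschitz constant and a mild parameter condition, we find the exact order of the worst-case attainable gradient norm. It is $u^{1/(2p+2)}$ for $\eta_k=(k+1)^{-p}$, and it is always worse than $u^{1/4}$. (iv) Clipping the correction restores the guarantees of the classical method, and changes nothing on convex problems with exact data.

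**Keywords** PRP method · Non-descent line search · Modified secant equation · Rounding errors · Attainable accuracy

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\Re^n} f(x), \tag{1.1}$$

where $f$ has a Lipschitz continuous gradient $g$. A conjugate gradient (CG) method for (1.1) starts from $d_0=-g_0$ and computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{1.2}$$

We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and $\|\cdot\|$ is the Euclidean norm. The PRP method (Polak and Ribière 1969; Polyak 1969) takes $\beta_{k+1}=g_{k+1}^Ty_k/\|g_k\|^2$. A short step makes this parameter small, so the method restarts by itself. Gilbert and Nocedal (1992) built a convergence theory on this property.

Yuan et al. (2021) brought function values into the PRP formula. Their method is the case $\gamma=1$ of

$$\beta_{k+1}=\frac{g_{k+1}^T\tilde y_k}{\|g_k\|^2},\qquad \tilde y_k=y_k+\gamma\frac{\rho_k}{\|s_k\|^2}s_k, \tag{1.3}$$

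$$\rho_k=2(f_k-f_{k+1})+(g_k+g_{k+1})^Ts_k. \tag{1.4}$$

The vector $\tilde y_k$ comes from the modified secant equations of Wei et al. (2006), where $\gamma=1$, and Zhang et al. (1999), where $\gamma=3$. The step size is found by the non-descent line search of Zhou and Li (2014). Given $\tau,\mu>0$ and $\delta,t\in(0,1)$, put $\sigma_k=\min\{\tau,\mu\|g_k\|^2/\|d_k\|^2\}$. Then $\alpha_k$ is the largest $\alpha\in\{\sigma_kt^j: j\ge0\}$ with

$$f(x_k+\alpha d_k)\le f_k-\delta\alpha^2\|g_k\|^2+\eta_km_k,\qquad m_k=\min\{1,\|g_k\|^2\}, \tag{1.5}$$

where the tolerances satisfy

$$\eta_k>0,\qquad \eta:=\sum_{k\ge0}\eta_k<\infty. \tag{1.6}$$

Yuan et al. (2021) proved $g_k\to0$ and local R-linear convergence. They emphasize two features of the method: it uses function values, and it keeps the automatic restart of PRP.

These two features are compatible because the two terms of (1.4) cancel to order $\|s_k\|^2$. However, (1.5) accepts very short steps along ascent directions, and it relies on the restart to recover from them. Such steps are exactly where the computed difference $f_k-f_{k+1}$ is least reliable. We therefore ask: *does the method still converge when function values have finite precision, and if not, how accurate can it be?*

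We use a very benign error model. The algorithm receives the correctly rounded value

$$\hat f(x)=u\left\lfloor \frac{f(x)}{u}+\frac12\right\rfloor, \tag{1.7}$$

while gradients and all other operations are exact. Up to the rule for ties, (1.7) is floating-point rounding of values that lie between two consecutive powers of two.

Much is known about inexact function values in a line search. Hager and Zhang (2005) explained why comparing function values limits the accuracy to about $\sqrt u$, and replaced the comparison by a derivative test. Karimi and Vavasis (2012) computed function differences by special formulas. Line searches relaxed by a known noise level reach a neighbourhood of stationarity (Berahas et al. 2021; Shi et al. 2022), and this extends to CG methods with restarts (Berahas et al. 2025). Hamaguchi et al. (2026) obtained an $O(\varepsilon^{-2})$ bound under persistent function errors and exact gradients, using a purpose-built regularized quasi-Newton method that takes an error bound as input. The PRP method also converges without function values if the step size is a small multiple of the reciprocal Lipschitz constant (Dai 2011).

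The noise models in these works are more general than (1.7). In return, we treat the algorithm as it stands, with no restarts and no knowledge of $u$ or of the Lipschitz constant, and we obtain necessary conditions and matching lower bounds. We know of no earlier analysis of this kind in which the errors also enter the CG direction. Our results concern runs that do not terminate.

- For $\gamma<1/2$, we have $g_k\to0$ exactly when $\sum\sqrt{\eta_k}=\infty$. The condition remains sufficient at $\gamma=1/2$ for nonincreasing tolerances (Theorem 2.1).
- For $\gamma>1/2$, no accumulation point is a local minimizer, provided the allowance $\eta_km_k$ exceeds a fixed multiple of $u$ during a fixed number of initial iterations. This number is zero for small tolerances (Theorem 2.2).
- For $\gamma>1/2$, nonincreasing tolerances, $\delta\min\{\tau,\mu\}<1$ and a large enough Lipschitz constant, we determine the worst-case accuracy up to constants (Theorem 3.1). With $\eta_k=(k+1)^{-2}$, the modified method can stall at gradient norm of order $u^{1/6}$, while the classical method converges.
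- A clipped correction has the guarantees of the classical method for every $\gamma$.

Section 2 contains the convergence theory, Section 3 treats the attainable accuracy, and Section 4 concludes.

## 2 Convergence properties

We write $\hat f_k=\hat f(x_k)$ and study the following algorithm.

**Algorithm (Modified PRP algorithm with rounded values)**

Step 1 Choose $x_0$, $\gamma\ge0$, $\tau,\mu>0$, $\delta,t\in(0,1)$ and tolerances satisfying (1.6). Put $d_0=-g_0$ and $k=0$.

Step 2 Stop if $g_k=0$ or $d_k=0$. (In the second case (1.3) is undefined.)

Step 3 Let $\alpha_k$ be the largest $\alpha\in\{\sigma_kt^j:j\ge0\}$ with

$$\hat f(x_k+\alpha d_k)\le \hat f_k-\delta\alpha^2\|g_k\|^2+\eta_km_k. \tag{2.1}$$

Step 4 Put $x_{k+1}=x_k+\alpha_kd_k$ and

$$\hat\rho_k=2(\hat f_k-\hat f_{k+1})+(g_k+g_{k+1})^Ts_k. \tag{2.2}$$

Step 5 Compute $d_{k+1}$ from (1.2) and (1.3), with $\hat\rho_k$ in place of $\rho_k$. Increase $k$ by one and return to Step 2.

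The *clipped algorithm* replaces $\hat\rho_k$ by its projection onto $[-\|y_k\|\|s_k\|,\|y_k\|\|s_k\|]$. Safeguards of this general type go back at least to Yuan (1991). Statements refer to the unclipped algorithm unless clipping is mentioned. A run is *infinite* if it never stops at Step 2, and only infinite runs are considered.

**Assumption A** The function $f$ is bounded below, and $\|g(x)-g(x')\|\le L\|x-x'\|$ for all $x,x'\in\Re^n$.

This assumption is in force throughout.

**Remark** (i) The function $\hat f$ takes values in $u\mathbb Z$, and

$$f(x)\le f(x')\ \Rightarrow\ \hat f(x)\le\hat f(x'),\qquad \big|[\hat f(x)-\hat f(x')]-[f(x)-f(x')]\big|<u. \tag{2.3}$$

Since $f_k<\hat f_k+u/2$, we have $\hat f\le\hat f_k$ near $x_k$. Hence Step 3 is well defined for any direction.

(ii) For convex $f$ we have $g_k^Ts_k\le f_{k+1}-f_k\le g_{k+1}^Ts_k$, so $|\rho_k|\le y_k^Ts_k$. Thus clipping has no effect on convex problems with exact values.

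We use the following scale-free quantities. Put $e_k=g_k/\|g_k\|$, $v_k=d_k/\|d_k\|$, $M=L\mu$, and

$$r_k=\frac{\|d_k\|}{\|g_k\|},\quad c_k=-e_k^Tv_k,\quad \tilde c_k=-e_{k+1}^Tv_k,\quad a_k=c_kr_k,\quad h_k=\frac{L\|s_k\|}{\|g_k\|}=L\alpha_kr_k.$$

Thus $g_k^Td_k=-a_k\|g_k\|^2$. From $\alpha_k\le\sigma_k$, Assumption A and $\|e_{k+1}-e_k\|\le2\|y_k\|/\|g_k\|$, we get

$$h_kr_k\le M,\qquad \|y_k\|\le h_k\|g_k\|,\qquad |\tilde c_k-c_k|\le2h_k, \tag{2.4}$$

$$\big|f_k-f_{k+1}-c_k\|g_k\|\|s_k\|\big|\le\tfrac12h_k\|g_k\|\|s_k\|. \tag{2.5}$$

Define

$$\chi_k=\frac{e_{k+1}^T\tilde y_k}{\|g_k\|}=\frac{e_{k+1}^Ty_k}{\|g_k\|}-\frac{\gamma\hat\rho_k\tilde c_k}{\|g_k\|\|s_k\|}. \tag{2.6}$$

Then (1.2) gives

$$r_{k+1}v_{k+1}=-e_{k+1}+\chi_kr_kv_k,\qquad a_{k+1}=1+\chi_kr_k\tilde c_k,\qquad \big|r_{k+1}-|\chi_k|r_k\big|\le1. \tag{2.7}$$

If $\gamma=0$ or the algorithm is clipped, then $|\chi_k|\le(1+\gamma)h_k$ for every $k$.

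We say that a run *jams* if $\sum h_k<\infty$. Since

$$(1-h_k)\|g_k\|\le\|g_{k+1}\|\le(1+h_k)\|g_k\|, \tag{2.8}$$

the norms $\|g_k\|$ then have a finite positive limit, and $\sum\|s_k\|<\infty$. So a run that jams converges to a nonstationary point.

**Lemma 2.1** *With or without clipping, $\{f_k\}$ and $\{g_k\}$ are bounded, and there is a least index $K$ such that $\hat f_k=\hat f_K$ for all $k\ge K$. Put $\epsilon_k=L\sqrt{\eta_k/\delta}$. Whenever $\hat f_{k+1}\ge\hat f_k$,*

$$h_k\le\epsilon_kr_k\qquad\text{and}\qquad h_k\le\sqrt{M\epsilon_k}. \tag{2.9}$$

*In particular, $h_k\to0$.*

*Proof* For large $k$, (2.1) gives $\hat f_{k+1}-\hat f_k\le\eta_k<u$, and hence $\hat f_{k+1}\le\hat f_k$. A nonincreasing sequence in $u\mathbb Z$ that is bounded below is eventually constant. So $K$ exists and $\{f_k\}$ is bounded. The gradients are bounded because $\|g_k\|^2\le2L(f_k-\inf f)$.

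If $\hat f_{k+1}\ge\hat f_k$, then (2.1) gives $\delta\alpha_k^2\le\eta_k$, which is the first bound in (2.9). Multiplying it by $h_k$ and using (2.4) gives the second. □

The next lemma shows how the restart is lost: after a short step, $\chi_k$ is close to $2\gamma c_k^2$ rather than to zero.

**Lemma 2.2** *Let $B=1+5\gamma$ and $k\ge K$.*

*(i) We have*

$$|\chi_k-2\gamma c_k^2|\le Bh_k,\qquad|\chi_k-2\gamma\tilde c_k^2|\le Bh_k, \tag{2.10}$$

$$|a_{k+1}-1-2\gamma\tilde c_k^2a_k|\le(1+\gamma)h_kr_k. \tag{2.11}$$

*(ii) For fixed $\kappa\in[0,1]$, the numbers $w_k=|a_k|-\kappa r_k$ satisfy*

$$\big|w_{k+1}-|\chi_k|w_k\big|\le2+2M|\chi_k|. \tag{2.12}$$

*(iii) If $\gamma>0$, there is $\bar h>0$, depending only on $\gamma$ and $M$, such that $h_k\le\bar h$ and $c_k\ge-h_k$ imply $a_{k+1}\ge1/2$.*

*Proof* (i) For $k\ge K$ we have $\hat\rho_k=-2c_k\|g_k\|\|s_k\|+y_k^Ts_k$. By (2.6),

$$|\chi_k-2\gamma c_k\tilde c_k|\le(1+\gamma)h_k.$$

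Now (2.10) follows from (2.4), and (2.11) follows from (2.7).

(ii) By (2.7), $|a_{k+1}|$ is within $1$ of $|\chi_k|r_k|\tilde c_k|$, and $\kappa r_{k+1}$ is within $1$ of $\kappa|\chi_k|r_k$. By (2.4), $r_k|\tilde c_k|$ is within $2M$ of $|a_k|$. Adding these errors gives (2.12).

(iii) If $\chi_k\tilde c_k\ge0$, then $a_{k+1}\ge1$. Otherwise one of the two factors is negative. If $\chi_k<0$, then $2\gamma\tilde c_k^2\le Bh_k$ by (2.10). If $\tilde c_k<0$, then $|\tilde c_k|\le3h_k$, and the same inequality holds once $h_k\le B/(18\gamma)$. In both cases $|\chi_k|\le2Bh_k$, and so

$$|\chi_kr_k\tilde c_k|\le2BM\sqrt{Bh_k/(2\gamma)}.$$

This is at most $1/2$ when $h_k$ is small enough. □

**Lemma 2.3** *(i) If $\gamma<1/2$ or the algorithm is clipped, then $\{r_k\}$ is bounded, and there is $\bar c>0$ such that*

$$c_k\ge\bar c\quad\text{and}\quad r_k\ge\tfrac12\qquad\text{for all large }k. \tag{2.13}$$

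*(ii) If $\gamma=1/2$, then $r_k=O(k)$, and there is $\bar c>0$ such that either (2.13) holds or $c_k\le-\bar c$ for all large $k$.*

*Proof* (i) Put $q=0$ with clipping and $q=2\gamma<1$ without it. For $k\ge K$ we have $|\chi_k|\le q+Bh_k$, so $r_{k+1}\le qr_k+1+BM$. Hence $\{r_k\}$ is bounded and $h_kr_k\to0$. By (2.11), or by (2.7) in the clipped case,

$$a_{k+1}\ge1+q\min\{a_k,0\}-o(1).$$

The finite number $\ell=\liminf a_k$ therefore satisfies $\ell\ge1+q\min\{\ell,0\}$, which forces $\ell\ge1$. Since $r_k\ge a_k$ and $c_k=a_k/r_k$, (2.13) follows.

(ii) Now $r_{k+1}\le r_k+1+BM$ for $k\ge K$, so $r_k=O(k)$. Take $\kappa=1/2$ in (2.12), and let $k$ be so large that $Bh_k\le1/4$. Then $|\chi_k|\le2$. If $w_k<0$, then $|c_k|<1/2$ and so $|\chi_k|\le1/2$. Thus

$$w_{k+1}\ge\tfrac12\min\{w_k,0\}-2-4M.$$

It follows that $\{w_k\}$ is bounded below, that is, $r_k\le2|a_k|+C$ for some $C>0$.

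By Lemma 2.2(iii), either $a_k\ge1/2$ for all large $k$, or $a_k<0$ for all large $k$. In the second case, (2.11) gives

$$0>1-|a_k|-\tfrac32h_k(2|a_k|+C),$$

so again $|a_k|\ge1/2$ for large $k$. In both cases $|c_k|\ge1/(2+2C)$ eventually. □

**Theorem 2.1** *Let Assumption A hold, let $u>0$ be arbitrary, and consider an infinite run.*

*(i) Suppose that $\gamma<1/2$ or that the algorithm is clipped. Then*

$$\lim_{k\to\infty}\|g_k\|=0\quad\Longleftrightarrow\quad\sum_{k\ge0}\sqrt{\eta_k}=\infty.$$

*If moreover $x_k\to x^*$, where $g(x^*)=0$, $f$ is $C^2$ near $x^*$ and $\nabla^2f(x^*)$ is positive definite, then*

$$\log\frac1{\|x_k-x^*\|}=\Theta\Big(\sum_{j<k}\sqrt{\eta_j}\Big).$$

*(ii) If $\gamma=1/2$, $\{\eta_k\}$ is nonincreasing and $\sum\sqrt{\eta_k}=\infty$, then $g_k\to0$.*

*Proof* By Lemma 2.3 and (2.5), $\{f_k\}$ is eventually monotone, with

$$|f_k-f_{k+1}|\ge\frac{\bar c}{2L}h_k\|g_k\|^2. \tag{2.14}$$

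Hence $\sum h_k\|g_k\|^2<\infty$. By (2.8), $\{\|g_k\|^2\}$ has bounded variation, so it converges. The limit is zero if $\sum h_k=\infty$, and otherwise the run jams. It remains to decide whether $\sum h_k$ diverges.

*Case i: (2.13) holds.* Let $G=\max\{1,\sup_k\|g_k\|\}$, and consider a trial step $\alpha\le\min\{\sigma_k,\sqrt{\eta_k/\delta}/G\}$. For large $k$ we have $L\alpha r_k\le\sqrt{M\epsilon_k}\le\bar c$, so this step decreases $f$. By (2.3), it does not increase $\hat f$. Also $\delta\alpha^2\|g_k\|^2\le\eta_km_k$, so the step satisfies (2.1). Therefore

$$h_k\ge L\min\Big\{\frac\tau2,\ \frac\mu{r_k},\ \frac{t}{2G}\sqrt{\eta_k/\delta}\Big\}\qquad\text{for large }k.$$

In part (i), $\{r_k\}$ is bounded, so this estimate and (2.9) give $h_k=\Theta(\sqrt{\eta_k})$. The equivalence follows.

In part (ii), $h_k$ is eventually at least a constant multiple of $\min\{1/k,\sqrt{\eta_k}\}$. Cauchy condensation gives $\sum_j2^j\sqrt{\eta_{2^j}}=\infty$, and hence $\sum_j\min\{1,2^j\sqrt{\eta_{2^j}}\}=\infty$. A second application gives $\sum_k\min\{1/k,\sqrt{\eta_k}\}=\infty$.

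*Case ii: $\gamma=1/2$ and $a_k<0$ for all large $k$.* By (2.11), $a_{k+1}\ge a_k+1-\frac32h_kr_k$. If $\sum h_k<\infty$, then $r_k=O(k)$ and Kronecker's lemma give $\sum_{j\le k}h_jr_j=o(k)$. Then $a_k\to+\infty$, a contradiction. So $\sum h_k=\infty$.

Finally, we prove the rate in (i). Near $x^*$, the quantities $f(x)-f(x^*)$, $\|g(x)\|^2$ and $\|x-x^*\|^2$ are comparable. By (2.14) and (2.8), there are $C,C'>0$ such that, for large $k$,

$$f_{k+1}-f(x^*)\le(1-C\sqrt{\eta_k})(f_k-f(x^*)),\qquad\|g_{k+1}\|\ge(1-C'\sqrt{\eta_k})\|g_k\|.$$

Since $\sum\sqrt{\eta_k}=\infty$, taking products and logarithms gives the claim. □

We turn to $\gamma>1/2$. The first step is to show that rounding does little harm while the allowance $\eta_km_k$ is large compared with $u$. Put $R=2+(1+\gamma)M$.

**Lemma 2.4** *There is $C_1>1$, depending only on $L,\gamma,\tau,\mu,\delta,t$ and $\eta$, such that $r_k\le R$ and $\eta_km_k\ge C_1u$ imply*

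$$|\chi_k|r_k\le(1+\gamma)h_kr_k+\tfrac14\qquad\text{and}\qquad r_{k+1}\le R. \tag{2.15}$$

*Proof* The quadratic Taylor bounds at $x_k$ and $x_{k+1}$ give $|\rho_k|\le L\|s_k\|^2$, and (2.3) gives $|\hat\rho_k-\rho_k|<2u$. Hence

$$|\chi_k|r_k\le(1+\gamma)h_kr_k+\frac{2\gamma u}{\alpha_k\|g_k\|^2}.$$

Put $D=R+M/2+\delta\tau$. Every trial step $\alpha\le\sigma_k$ satisfies

$$\hat f(x_k+\alpha d_k)-\hat f_k+\delta\alpha^2\|g_k\|^2\le u+D\alpha\|g_k\|^2.$$

If $\alpha_k/t$ was rejected, it follows that $\alpha_k\|g_k\|^2\ge t(C_1-1)u/D$. Otherwise $\alpha_k=\sigma_k$, and then $\alpha_k\|g_k\|^2\ge\min\{\tau,\mu/R^2\}C_1u/\eta$. For large $C_1$, both bounds are at least $8\gamma u$. This proves the first inequality in (2.15), and the second follows from (2.4) and (2.7). □

For $\gamma>1/2$, let $c_*=1/\sqrt{2\gamma}<1$. By (2.10), short steps lengthen the direction when $c_k$ is above $c_*$. The next lemma shows that a descent direction with moderate $a_k$ is driven into this region and stays there.

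**Lemma 2.5** *Let $\gamma>1/2$ and $A>0$. There is $\epsilon>0$, depending only on $\gamma,M,A$, with the following property. If $k\ge K$, $0\le a_k\le A$, and $\epsilon_j\le\epsilon$ for all $j\ge k$, then the run jams.*

*Proof* Take $\sqrt{M\epsilon}\le\bar h$. Lemma 2.2 gives $a_{k+1}\ge1/2$ and $r_{k+1}\le R_0:=1+2\gamma A+BM$. Put $b_j=r_j\sqrt{1-c_j^2}$ and $z_j=(a_j,b_j)$. Then $z_{k+1}$ lies in the compact set

$$Z=\{(a,b):a\ge\tfrac12,\ b\ge0,\ a^2+b^2\le R_0^2\}.$$

On $H=\{(a,b):a>0,\ b\ge0\}$, define the continuous map $T:H\to H$ by

$$T(a,b)=(1+\chi a,\ \chi b),\qquad\chi=\frac{2\gamma a^2}{a^2+b^2}.$$

Every orbit of $T$ reaches the set $\{\chi>1\}$. Otherwise $b$ would be positive and nonincreasing along the orbit. Successive points satisfy $a'/b'=a/b+1/b'$, so $a/b\to\infty$ and $\chi\to2\gamma>1$, a contradiction. By compactness, there are $i_0$ and $\nu>0$ such that every orbit starting in $Z$ reaches

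$$\{a/\sqrt{a^2+b^2}>c_*+3\nu\}$$

within $i_0$ steps.

By (2.7),

$$z_{j+1}=\Big(1+\chi_jr_j\tilde c_j,\ |\chi_j|r_j\sqrt{1-\tilde c_j^2}\Big),$$

where $|\chi_j-2\gamma c_j^2|\le B\epsilon r_j$ and $|\tilde c_j-c_j|\le2\epsilon r_j$. Thus $z_{j+1}-T(z_j)\to0$ as $\epsilon\to0$, uniformly for $z_j$ in compact subsets of $H$. Applying this at most $i_0$ times, we find that for small $\epsilon$ there is $l>k$ with $c_l\ge c_*+2\nu$.

Let $q=1+\nu/c_*$, so that $2\gamma(c_*+\nu)^2=q^2>q>1$. By (2.9) and (2.10), for small $\epsilon$ the inequality $c_j\ge c_*+\nu$ implies $\tilde c_j>0$ and $\chi_j\ge q$. Then (2.7) yields

$$r_{j+1}\ge qr_j,\qquad c_{j+1}\ge\frac{1+\chi_jr_j\tilde c_j}{1+\chi_jr_j}\ge\tilde c_j\ge c_j-2h_j.$$

Suppose that $c_j\ge c_*+\nu$ for $l\le j\le i$. Splitting the indices according to whether $r_j\le\sqrt{M/\epsilon}$ gives two geometric sums, so

$$\sum_{j=l}^ih_j\le\sum_{j=l}^i\min\Big\{\epsilon r_j,\frac M{r_j}\Big\}\le\frac{2q}{q-1}\sqrt{M\epsilon}.$$

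Choose $\epsilon$ so that the right side is at most $\nu/2$. Then $c_{i+1}\ge c_l-\nu\ge c_*+\nu$. By induction, the bound on the sum holds for every $i$. □

A run might still avoid jamming by keeping $a_k$ large and $c_k$ close to $c_*$. The next lemma shows that this requires a small gradient.

**Lemma 2.6** *Let $\gamma>1/2$. Suppose that, for all $j\ge K$,*

$$a_j>12(2+M)/c_*\qquad\text{and}\qquad h_j\le\min\{1/(18B),\ c_*/2\}.$$

*If $\|g_K\|^2>8Lu/c_*$, then the run jams.*

*Proof* Take $\kappa=c_*/2$ in (2.12). Suppose that $w_j\le4+2M$ for some $j\ge K$. Since $r_j\ge a_j$,

$$0<c_j\le\frac{c_*}2+\frac{4+2M}{r_j}\le\frac{2c_*}3.$$

Hence $|\chi_j|\le4/9+1/18=1/2$. It follows that $w_{j+1}\le4+2M$ and $r_{j+1}\le r_j/2+1$. By induction, $\limsup r_j\le2$, which contradicts the lower bound on $a_j$.

So $w_j>0$, that is, $c_j>c_*/2$, for all $j\ge K$. By (2.5), $f_j-f_{j+1}\ge c_*h_j\|g_j\|^2/(4L)$. All the values $f_j$ with $j\ge K$ lie in an interval of length $u$, and therefore

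$$\sum_{j\ge K}h_j\|g_j\|^2\le4Lu/c_*.$$

By (2.8), $\|g_{j+1}\|^2\ge(1-2h_j)\|g_j\|^2$. Thus $\|g_j\|^2\ge\|g_K\|^2-8Lu/c_*>0$ for all $j\ge K$, and $\sum h_j<\infty$. □

**Theorem 2.2** *Let Assumption A hold and let $\gamma>1/2$. There is $\bar\eta>0$, depending only on $\gamma,\mu,\delta$ and $L$, with the following property. Let $K_0\ge0$ be such that $\eta_k\le\bar\eta$ for all $k\ge K_0$. Consider an infinite run, with any $u>0$, such that*

$$\eta_k\min\{1,\|g_k\|^2\}\ge C_1u\qquad\text{for }0\le k<K_0. \tag{2.16}$$

*Then $\{x_k\}$ converges to a nonstationary point, or $\{f(x_k)\}$ is eventually strictly increasing. In particular, no accumulation point of $\{x_k\}$ is a local minimizer of $f$.*

*Proof* Put

$$A=R+\frac{12(2+M)+4\gamma M}{c_*}.$$

Choose $\bar\eta<c_*/(32L)$ so small that $\epsilon=L\sqrt{\bar\eta/\delta}$ is admissible in Lemma 2.5 and

$$\sqrt{M\epsilon}\le\min\{\bar h,\ 1/(18B),\ c_*/2\}.$$

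Let $K_1=\max\{K,K_0\}$.

*Case i: $0\le a_k\le A$ for some $k\ge K_1$.* The run jams by Lemma 2.5.

*Case ii: Case i does not occur, and $a_k<0$ for some $k\ge K_1$.* By (2.11), $a_{k+1}\le1+(1+\gamma)M\le A$, and hence $a_{k+1}<0$. By induction, $a_j<0$ for all $j\ge k$. Lemma 2.2(iii) now forces $c_j<-h_j$, and (2.5) gives $f_{j+1}>f_j$.

*Case iii: $a_k>A$ for all $k\ge K_1$.* Since $r_0=1$, Lemma 2.4 and (2.16) give $a_{K_0}\le r_{K_0}\le R<A$. Therefore $K_1=K>K_0$. In particular, $\eta_{K-1}\le\bar\eta$, and $\hat f_K\ne\hat f_{K-1}$ because $K$ is minimal. By Lemma 2.6, it suffices to prove

$$\|g_K\|^2>8Lu/c_*. \tag{2.17}$$

Suppose first that $\hat f_K\ge\hat f_{K-1}+u$. Then (2.1) gives $\bar\eta\|g_{K-1}\|^2\ge u$, and (2.9) gives $h_{K-1}\le1/2$. By (2.8), $\|g_K\|^2\ge u/(4\bar\eta)$, which implies (2.17).

Suppose next that $\hat f_K\le\hat f_{K-1}-u$, and write $s=s_{K-1}$. Completing the square, we get

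$$\hat\rho_{K-1}\ge2u-2\|g_K\|\|s\|-L\|s\|^2\ge-\Big(L+\frac{\|g_K\|^2}{2u}\Big)\|s\|^2.$$

Since $r_{K-1}\|s\|/\|g_{K-1}\|\le\mu$, (2.6) and (2.7) give

$$a_K\le1+M-\gamma\tilde c_{K-1}^2\frac{\hat\rho_{K-1}r_{K-1}}{\|g_{K-1}\|\|s\|}\le1+(1+\gamma)M+\frac{\gamma\mu\|g_K\|^2}{2u}.$$

As $a_K>A>1+(1+\gamma)M+4\gamma L\mu/c_*$, we obtain (2.17) again. So the run jams.

It remains to prove the last assertion. A nonstationary point is not a local minimizer. If $\{f_k\}$ is eventually strictly increasing and $x_{k_i}\to\bar x$, then $f(x_{k_i})<f(\bar x)$ for large $i$. So $\bar x$ is not a local minimizer either. □

Condition (2.16) involves only $K_0$ iterations, and $K_0$ does not depend on $u$ or $x_0$.

**Corollary 2.1** *Let $\gamma>1/2$. The conclusion of Theorem 2.2 holds for infinite runs in each of the following situations.*

*(i) $\sup_k\eta_k\le\bar\eta$, and $x_0$ and $u>0$ are arbitrary.*

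*(ii) The algorithm with exact values, started at $x_0$, performs $K_0$ iterations without stopping and without equality in (1.5) at any trial step, and $u$ is sufficiently small.*

*Proof* In (i), take $K_0=0$. In (ii), induction on $k$ shows that for small $u$ the two algorithms make the same acceptance decisions in the first $K_0$ iterations, and that the rounded iterates and directions tend to the exact ones as $u\to0$. The left side of (2.16) then has a positive limit for each $k<K_0$. □

## 3 Attainable accuracy

Theorem 2.2 does not say how far from stationarity the method remains. One might expect the usual level $\sqrt u$, but the worst case is much larger.

Fix the parameters, the tolerances, $L$ and $\Delta>0$. Define

$$E(u)=\sup\ \inf_{k\ge0}\|g_k\|,$$

where the supremum is over all infinite runs, in all dimensions, with $f$ satisfying Assumption A and $f(x_0)-\inf f\le\Delta$. Put

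$$N=N(u)=\min\{k\ge1:\eta_k\le ku\}.$$

As $u\to0$ we have $N\to\infty$. Since $(N-1)u<\eta_{N-1}$ for $N\ge2$, we also have $Nu\to0$.

**Theorem 3.1** *The following hold as $u\to0$.*

*(i) If $\gamma=0$ or the algorithm is clipped, then $E(u)=O(\sqrt u)$. If also $\sum\sqrt{\eta_k}=\infty$, then $E(u)=0$.*

*(ii) Let the algorithm be unclipped with $\gamma>1/2$, let $\{\eta_k\}$ be nonincreasing, and let $\delta\min\{\tau,\mu\}<1$. There is $L_0$, depending only on $\gamma,\delta,\tau,\mu$, such that for all $L\ge L_0$ and $\Delta>0$,*

$$E(u)=\Theta\big(N(u)^{-1/2}\big).$$

*The lower bound is attained by convex, coercive $C^\infty$ functions of one variable.*

The values $\tau=1$, $\mu=5$, $\delta=0.2$ used by Yuan et al. (2021) satisfy the parameter condition in (ii).

### 3.1 Proof of the upper bounds

Let $u\le1$. Summing (2.1) gives

$$\delta\sum_{k\ge0}\alpha_k^2\|g_k\|^2\le\Delta+1+\eta. \tag{3.1}$$

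We adapt the two-step argument of Yuan et al. (2021, Theorem 2.2). Put

$$\alpha_*=\min\Big\{\tau,\ \frac\mu{R^2},\ \frac1{4(1+\gamma)LR^2+4\delta}\Big\},\qquad C_2=\frac4{t\alpha_*}.$$

We claim that if $r_k\le R$, (2.15) holds and $\|g_{k+1}\|^2\ge C_2u$, then

$$\max\{\alpha_k,\alpha_{k+1}\}\ge t\alpha_*. \tag{3.2}$$

Indeed, if $\alpha_k\le\alpha_*$, then $|\chi_k|r_k\le1/2$, and so $a_{k+1}\ge1/2$. Since $\sigma_{k+1}\ge\alpha_*$, the sequence $\{\sigma_{k+1}t^j\}$ contains some $\alpha\in(t\alpha_*,\alpha_*]$. For this $\alpha$,

$$\hat f(x_{k+1}+\alpha d_{k+1})-\hat f_{k+1}+\delta\alpha^2\|g_{k+1}\|^2\le u-\alpha\|g_{k+1}\|^2\Big(\frac12-\frac{\alpha LR^2}2-\alpha\delta\Big).$$

The right side is at most $u-\alpha\|g_{k+1}\|^2/4\le0$. Hence $\alpha_{k+1}\ge\alpha$, which proves (3.2).

In part (i), $|\chi_k|\le(1+\gamma)h_k$, so $r_k\le R$ and (2.15) hold for every $k$. If $\inf\|g_k\|^2\ge C_2u$, then (3.2) contradicts (3.1). Thus $E(u)\le\sqrt{C_2u}$. The second assertion of (i) follows from Theorem 2.1.

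In part (ii), fix $C_3\ge2C_1$ with $\delta t^2\alpha_*^2C_3/2>\Delta+1+\eta$. Let $u$ be so small that $N\ge C_3$ and $C_3/N\ge C_2u$. Suppose that $\inf\|g_k\|^2\ge C_3/N$. For $k<N$,

$$\eta_km_k\ge\eta_{N-1}\frac{C_3}N>\frac{N-1}NC_3u\ge C_1u.$$

By Lemma 2.4, (3.2) holds for all $k<N$. Applying it to the even indices $k<N$ shows that the left side of (3.1) is at least $\delta t^2\alpha_*^2C_3/2$, a contradiction. Hence $E(u)\le\sqrt{C_3/N}$. □

### 3.2 Proof of the lower bound

Put $\sigma=\min\{\tau,\mu\}$ and $P=\max\{1,1/(2\gamma-1)\}$. Choose a convex $C^\infty$ function $\psi$ with

$$\psi(z)=-z\ \ (z\le0),\qquad\psi'(z)=P\ \ (z\ge\sigma),\qquad\psi(\sigma)<-\delta\sigma^2.$$

This is possible because $\delta\sigma<1$: let $\psi'$ rise from $-1$ to $P$ in a short interval ending at $\sigma$. Put $L_0=\max\psi''$.

Let $\theta=\min\{\Delta/(2\sigma),1/(2P^2)\}$, and let $\omega^2$ be the largest integer multiple of $u/\sigma$ not exceeding $\theta/N$. Since $Nu\to0$, we have $\omega^2\ge\theta/(2N)$ for small $u$, and $u/\omega^2\to0$. With $\omega>0$, define

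$$f(x)=\omega^2\psi(x/\omega),\qquad x_0=-N\sigma\omega.$$

Then $f$ is convex and coercive, $0\le f''\le L_0$, and $f(x_0)-\min f\le(N+1)\sigma\omega^2\le\Delta$.

*Iterations $k<N$.* Suppose that $x_k=-(N-k)\sigma\omega$ and $d_k=-g_k=\omega$, as holds for $k=0$. The first trial step is $\sigma$. It lowers $f$ by $\sigma\omega^2\in u\mathbb Z$, so it lowers $\hat f$ by the same amount. It is accepted because $\delta\sigma<1$. Moreover $y_k=0$ and $\hat\rho_k=0$, so $d_{k+1}=\omega$. By induction, $x_N=0$ and $d_N=\omega$.

*Iteration $N$.* For small $u$,

$$\hat f_N-\hat f(\sigma\omega)>-\psi(\sigma)\omega^2-u>\delta\sigma^2\omega^2.$$

So the step $\sigma$ is accepted again, and $g_{N+1}=P\omega$. Now $y_N=(P+1)\omega$ and

$$\hat\rho_N=2(\hat f_N-\hat f_{N+1})+(P-1)\sigma\omega^2>0.$$

Hence $\chi_N>P+1$ and $a_{N+1}=1-\chi_N<-P$.

*Iterations $k>N$.* Suppose that $x_k\ge\sigma\omega$ and $a_k<-P$. Then $d_k>0$, so $x_{k+1}>x_k$ and $g_{k+1}=g_k=P\omega$. By (2.1) and (2.3),

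$$0\le\hat f_{k+1}-\hat f_k\le\eta_kP^2\omega^2\le Nu\cdot P^2\frac\theta N\le\frac u2.$$

Thus $\hat f_{k+1}=\hat f_k$. It follows that $\chi_k=2\gamma$ and

$$a_{k+1}=1+2\gamma a_k<1-2\gamma P\le-P.$$

By induction, the run is infinite and never produces a descent direction again. All its gradients satisfy $|g_k|\ge\omega\ge\sqrt{\theta/(2N)}$. This completes the proof of Theorem 3.1. □

### 3.3 Consequences for the choice of tolerances

Table 1 evaluates Theorem 3.1 for common tolerance sequences.

**Table 1** The worst-case accuracy $E(u)$ under the hypotheses of Theorem 3.1

| $\eta_k$ | Classical or clipped | Unclipped, $\gamma>1/2$ |
|---|---|---|
| $(k+1)^{-p}$, $1<p\le2$ | $0$ | $\Theta(u^{1/(2p+2)})$ |
| $(k+1)^{-p}$, $p>2$ | $O(u^{1/2})$ | $\Theta(u^{1/(2p+2)})$ |
| $2^{-k}$ | $O(u^{1/2})$ | $\Theta((\log(1/u))^{-1/2})$ |

No fixed nonincreasing tolerance sequence closes the gap. Summability implies $k\eta_k\to0$, so $(N-1)^2u<(N-1)\eta_{N-1}\to0$. In the setting of Theorem 3.1(ii), therefore,

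$$E(u)/u^{1/4}\to\infty\qquad(u\to0).$$

Replacing the correction by its positive part, as Yuan and Wei (2010) do for the BFGS method, does not remove this lower bound. In the run of Section 3.2 we have $\hat\rho_k\ge0$ for all $k$, so that run is unchanged.

## 4 Conclusion

With exact data, the classical and the modified PRP methods are both globally convergent under the non-descent line search. Rounding the function values separates them, at the weight $\gamma=1/2$. For $\gamma\le1/2$, every infinite run has $g_k\to0$ if the tolerances are nonincreasing and $\sum\sqrt{\eta_k}=\infty$. For $\gamma>1/2$, which includes the weights $1$ and $3$ from the literature, no infinite run satisfying (2.16) accumulates at a local minimizer.

A simple repair is to clip the correction at $\pm\|y_k\|\|s_k\|$ and to take $\eta_k=(k+1)^{-p}$ with $1<p\le2$. This needs no extra evaluations and no knowledge of $u$ or $L$.

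Our model rounds only the function values, and the proofs use the monotonicity of rounding. Nonmonotone evaluation errors and inexact gradients remain to be studied. The bounds of Section 3 describe the worst case, and we have not measured how often practical problems approach them.
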